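# Sufficiency of Cut-Generating Functions with Finitely Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols, Wolsey, and Yıldız proved that, under a natural condition, every cut for the model $\{x\geqslant 0: Rx\in S\}$ is dominated by one that comes from a cut-generating function. Their function is assembled from all the columns of the instance. We determine when a bounded amount of information is enough. Let $S\subset\mathbb R^q$ be any nonempty closed set that omits the origin. Let $k$ be the least number such that, whenever some cut-generating function dominates a cut, a fixed rule finds one from at most $k$ terms of that cut. We prove that $k$ equals the dimension of the space of minimal cut-generating functions, and that it is within a factor $q$ of a colorful Carathéodory number of $S$. If $k$ is infinite, cuts with $n$ terms can require $\Omega(n)$ of them. If $k$ is finite and $S$ is semialgebraic, the minimal functions form a semialgebraic family with $k$ real parameters, and no such family with fewer parameters suffices. We show that $k=(q-1)2^q$ for a translate of $\mathbb Z^q$, prove that $k$ is finite for planar semialgebraic sets, and decide its finiteness for sets given by one quadratic inequality.

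**Keywords:** Cut-Generating Functions, Intersection Cuts, Lifting, Colorful Carathéodory Theorem

**Mathematics Subject Classification:** 90C11, 90C26, 52A35

## 1 Introduction

Fix a nonempty closed set $S\subset\mathbb R^q$ with $0\notin S$. Each real matrix $R=[r_1,\dots,r_n]$ with $q$ rows determines the set

$$X(R,S):=\{x\in\mathbb R^n_+:\ Rx\in S\}. \tag{1}$$

Following [CCD+15], a function $\rho:\mathbb R^q\to\mathbb R$ is a *cut-generating function* if $\sum_j\rho(r_j)x_j\geqslant1$ is valid for $X(R,S)$ for all $n$ and $R$. It is *minimal* if no other cut-generating function lies below it.

We identify an inequality $c^\top x\geqslant 1$ with the finite set of its *terms* $(r_j,c_j)\in\mathbb R^q\times\mathbb R$. A function $\rho$ *satisfies* the term $(r,\gamma)$ if $\rho(r)\leqslant\gamma$. An inequality is *generated* if some cut-generating function satisfies all its terms, that is, if it is dominated by an $S$-intersection cut. Generated inequalities are valid. The sufficiency theorem of Cornuéjols, Wolsey, and Yıldız [CWY15, Theorem 1.1] gives a converse:

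$$\text{if } S\subset\operatorname{cone}R,\text{ then every inequality } c^\top x\geqslant1 \text{ valid for } X(R,S) \text{ is generated.} \tag{2}$$

The function used to prove (2) extends the value function of a linear program with data $(R,c)$, so it stores the whole cut that it is meant to produce. The appeal of cut-generating functions, however, is that a short formula can serve arbitrarily many columns. For $S=\mathbb Z-f$ one function is enough. For $S=\mathbb Z^2-f$, splits, triangles, and quadrilaterals are enough [ALWW07, CM09]. For $S=\mathbb Z^q-f$, maxima of $2^q$ linear functions are enough [Lov89, BCCZ10]. For quadratic $S$, the maximal $S$-free sets are described by non-expansive maps [MPS25, MPS26], while implementations use one explicit family [MS22]. Particular parametrized families have been studied for their strength [ABP18, BS19] and their learnability [CB24].

We ask for which sets $S$ sufficiency can be achieved with an amount of data that does not grow with $n$, and how much data is needed. The answer relates three quantities, each of which may be infinite.

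**The seed number.** A *lifting rule* is a map $\Phi$ that assigns a cut-generating function to every generated inequality, including the empty one. No regularity is required of $\Phi$. A *seed* of a generated inequality $I$ is a subset $J\subset I$ such that $\Phi(J)$ satisfies all of $I$. The *seed number* $\kappa(S)$ is the least $k$ such that, for some lifting rule, every generated inequality has a seed with at most $k$ terms.

**The dimension.** Let $\mathcal M$ be the set of minimal cut-generating functions. These functions are sublinear, and we measure distances between them by the norm $\|\rho\|:=\max_{|u|=1}|\rho(u)|$. Let $d(S)$ be the supremum of the covering dimensions of the compact subsets of $\mathcal M$.

**The colorful number.** A *transversal* of inequalities $E_1,\dots,E_M$ is an inequality formed by choosing one term from each. We call $E_1,\dots,E_M$ an *obstruction of size $M$* if no $E_i$ is generated but every transversal is. Let $\chi(S)$ be the supremum of the sizes of obstructions. Its finiteness is a statement of the same form as the colorful Carathéodory theorem [Bár82].

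**Theorem 1.1.** *For every nonempty closed set $S\subset\mathbb R^q$ with $0\notin S$,*

$$\kappa(S)=d(S)\qquad\text{and}\qquad\chi(S)\leqslant\kappa(S)\leqslant q\,\chi(S).$$

*The seed number is attained by the rule $\Phi^*$ that assigns to $J$ the minimizer of $\int_{|u|=1}e^{\rho(u)}\,du$ among the sublinear cut-generating functions satisfying $J$.*

There is no intermediate behavior between bounded seeds and seeds of linear size. The same alternative decides whether a function fitted to some columns will also serve columns not yet seen.

**Corollary 1.2.** *Below, $m\geqslant1$ and $z_0,\dots,z_m$ are drawn independently from a probability distribution on the terms of a generated inequality.*

1. *If $\kappa(S)<\infty$, then for every such distribution, $\Phi^*(\{z_1,\dots,z_m\})$ violates $z_0$ with probability at most $\kappa(S)/(m+1)$.*
2. *If $\kappa(S)=\infty$, then for every lifting rule $\Phi$ and every $m$, there is such a distribution for which $\Phi(\{z_1,\dots,z_m\})$ violates $z_0$ with probability at least $1/(2q+2)$.*
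3. *If $\kappa(S)=\infty$, then for every lifting rule and every $n\geqslant 1$, some generated inequality with at most $n$ terms has no seed of size at most $\alpha n$. Here $\alpha>0$ depends only on $q$.*

A family $\{\rho_\theta:\theta\in\Theta\}$ of cut-generating functions has *$k$ parameters* if $\Theta\subset\mathbb R^k$. It is *semialgebraic* if the map $(\theta,r)\mapsto\rho_\theta(r)$ has a semialgebraic graph, and *Lipschitz* if $\theta\mapsto\rho_\theta(r)$ is locally Lipschitz for each $r$. It is *sufficient* if every generated inequality is satisfied by one of its members.

**Theorem 1.3.** *Let $S$ be as in Theorem 1.1.*

1. *A sufficient family that is semialgebraic or Lipschitz has at least $\kappa(S)$ parameters.*
2. *If $S$ is semialgebraic and $\kappa(S)<\infty$, then $\mathcal M$ is a sufficient semialgebraic family with $\kappa(S)$ parameters.*

Section 4 applies these results to lattices, convex mixed-integer sets, planar semialgebraic sets, and quadratic sets. In particular, $\kappa(S)$ can be infinite even when there is only one maximal $S$-free convex neighborhood of the origin.

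As in [CWY15], the variables in (1) are continuous and sufficiency means domination by a single function. We do not treat domination by convex combinations of members of a family, and we make no claim about the cost of evaluating $\Phi^*$.

Several ideas come from elsewhere. Lifting a seed inequality by a single function goes back to [Wol77]. Our seeds are a one-sided form of sample compression [LW86], and for $\Phi^*$ they are supplied by the bases of an LP-type problem [SW92]. Corollary 1.2(1) uses the usual sampling argument for such problems [GW01]. Obstructions are analogous to the induced matchings and matching minors that govern the number of maximal independent sets in finite graphs and clutters [BY89, Yol16].

## 2 Proof of the Main Theorem

We write $[n]:=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\mathcal H^m$ for $m$-dimensional Hausdorff measure. We use three facts about covering dimension [HW41].

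* **(D1)** An $m$-dimensional cube has dimension $m$.
* **(D2)** A compact metric space of dimension at least $m$ has positive $\mathcal H^m$-measure.
* **(D3)** If a compact metric space $K$ has dimension at least $m$, there is $\delta>0$ such that every continuous map $K\to\mathbb R^n$, for any $n$, whose fibers have diameter at most $\delta$ has an image of dimension at least $m$.

Let $\mathcal G$ be the set of sublinear cut-generating functions. Every cut-generating function lies above a member of $\mathcal G$, and a real-valued sublinear function belongs to $\mathcal G$ exactly when it is at least $1$ on $S$ [CCD+15]. Hence $\mathcal G$ is closed and convex, and it contains $\mathcal M$ and the function $|r|/\operatorname{dist}(0,S)$. A sublinear function $\rho$ is $\|\rho\|$-Lipschitz, so closed bounded subsets of $\mathcal G$ are compact. Sublinearity also gives

$$\|\rho\|\leqslant\sqrt q\,\max\{\rho(\pm e_l):l\in[q]\}. \tag{3}$$

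Put $w(\rho):=\int_{|u|=1}e^{\rho(u)}du$, where $du$ is the uniform measure on the unit sphere.

**Lemma 2.1.** *The sublevel sets of $w$ in $\mathcal G$ are compact. For every generated $I$, the minimizer $\Phi^*(I)$ exists, is unique, and belongs to $\mathcal M$.*

*Proof.* Each $\rho\in\mathcal G$ is the support function of a compact set. So there is $y$ with $|y|=\|\rho\|$ and $\rho(u)\geqslant y^\top u$ for all $u$. Thus $w(\rho)\to\infty$ as $\|\rho\|\to\infty$. Since $w$ is continuous, this gives compactness and existence. Uniqueness follows from the strict convexity of $w$. If $\Phi^*(I)$ were not minimal, a different member of $\mathcal G$ would lie below it. That member would satisfy $I$ and have a smaller value of $w$. ∎

**Lemma 2.2.** *Every generated $I$ has a subset $J$ with $\Phi^*(J)=\Phi^*(I)$ and $|J|\leqslant d(S)$.*

*Proof.* Choose an inclusion-minimal $J=\{(r_j,\gamma_j):j\in[m]\}\subset I$ with $\Phi^*(J)=\Phi^*(I)$. By (D1), it is enough to embed an $m$-dimensional cube in $\mathcal M$.

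For $A\subset[m]$ and $b\in\gamma+\mathbb R^m_+$, put

$$\rho_{A,b}:=\Phi^*(\{(r_j,b_j):j\in A\}),\qquad v_A(b):=w(\rho_{A,b}).$$

The function $v_A$ is finite, convex, and nonincreasing. In particular, all the $\rho_{A,b}$ lie in one compact sublevel set of $w$.

Suppose $b^N\to b$ and $\limsup v_A(b^N)\leqslant v_A(b)$. Then every limit point of $\rho_{A,b^N}$ is feasible and optimal for $b$, so $\rho_{A,b^N}\to\rho_{A,b}$. The condition on $v_A$ holds at $b=\gamma$ by monotonicity, and in the open orthant $b>\gamma$ by convexity. Hence $b\mapsto\rho_{A,b}$ is continuous at all these points.

For each $j\in[m]$ we have $\rho_{[m]\setminus j,\gamma}(r_j)>\gamma_j$. Otherwise this function would satisfy $J$ and equal $\Phi^*(J)$, against the choice of $J$. By continuity at $\gamma$, the open orthant contains a closed $m$-dimensional cube $B$ such that

$$\rho_{[m]\setminus j,b}(r_j)>b_j\qquad\text{for all } b\in B,\ j\in[m].$$

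Deleting a slack constraint of a convex program preserves optimality. It follows that $\rho_{[m],b}(r_j)=b_j$ for all $b\in B$ and all $j$. So $b\mapsto\rho_{[m],b}$ is a continuous injection of $B$ into $\mathcal M$. ∎

The next argument follows the usual proof of Lovász's colorful Helly theorem (see [Bár82]).

**Corollary 2.3.** $\chi(S)\leqslant d(S)$.

*Proof.* Suppose $E_1,\dots,E_M$ is an obstruction with $M>d(S)$. Choose a transversal $I=\{z_1,\dots,z_M\}$ that maximizes $w(\Phi^*(I))$, and take $J\subset I$ from Lemma 2.2. There is an index $i$ with $J\subset\{z_l:l\neq i\}$. Since $E_i$ is not generated, $\Phi^*(J)$ violates some $z\in E_i$. Replacing $z_i$ by $z$ gives a transversal $I'\supset J$ with $\Phi^*(I')\neq\Phi^*(J)$. By uniqueness, $w(\Phi^*(I'))>w(\Phi^*(J))=w(\Phi^*(I))$, a contradiction. ∎

For the reverse inequalities, we transfer the dimension of $\mathcal M$ to a single instance. Call $R$ *full* if its columns include $\pm e_1,\dots,\pm e_q$. For a full matrix with $n$ columns, let

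$$C(R):=\{c\in\mathbb R^n:\ c^\top x\geqslant1\text{ for all }x\in X(R,S)\}.$$

This set is closed and convex. Writing $\rho(R):=(\rho(r_1),\dots,\rho(r_n))$, we obtain from (2) that

$$C(R)=\{\rho(R):\rho\in\mathcal G\}+\mathbb R^n_+. \tag{4}$$

A *normal* at $c\in C(R)$ is a vector $\nu$ with $\nu^\top(c'-c)\geqslant0$ for all $c'\in C(R)$. Let $P(R)$ be the set of points of $C(R)$ that have a normal with all entries positive.

**Lemma 2.4.** *If $m$ is an integer with $1\leqslant m\leqslant d(S)$, then $\mathcal H^m(P(R))>0$ for some full $R$.*

*Proof.* Take a compact set $K\subset\mathcal M$ of dimension at least $m$, and let $\delta$ be given by (D3). We claim that there are a full $R$ and $\eta>0$ such that

$$\rho\in K,\quad\rho'\in\mathcal G,\quad\rho'(R)\leqslant\rho(R)+\eta\mathbf 1\quad\Longrightarrow\quad\|\rho'-\rho\|\leqslant\delta/2. \tag{5}$$

Suppose not. Take full matrices $R_N$ whose column sets increase to a dense subset of the unit sphere, and take counterexamples $\rho_N,\rho_N'$ for $R_N$ and $\eta=1/N$. By (3), the $\rho_N'$ are bounded. Along a subsequence, $\rho_N\to\rho\in K$ and $\rho_N'\to\rho'\in\mathcal G$. Then $\rho'\leqslant\rho$ and $\|\rho'-\rho\|\geqslant\delta/2$, which contradicts the minimality of $\rho$. This proves (5).

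Let $t:=\eta/\log n$, where $n\geqslant 2$ is the number of columns of $R$. For $\rho\in K$, consider the problem

$$\min_{c\in C(R)}\ \sum_{j=1}^n\exp\frac{c_j-\rho(r_j)}{t}.$$

The point $\rho(R)$ has value $n$, and every point of value at most $n$ satisfies $c\leqslant\rho(R)+\eta\mathbf 1$. By (3) and (4), these points lie in a bounded set that does not depend on $\rho\in K$. The objective is strictly convex in $c$ and jointly continuous. So the problem has a unique solution $F(\rho)$, and $F$ is continuous on $K$. The gradient of the objective at $F(\rho)$ is a positive normal, so $F(K)\subset P(R)$.

Suppose $F(\rho_1)=F(\rho_2)=c$, and choose $\rho'\in\mathcal G$ with $\rho'(R)\leqslant c$. By (5), $\rho'$ is within $\delta/2$ of both $\rho_1$ and $\rho_2$. Thus the fibers of $F$ have diameter at most $\delta$. Now (D3) and (D2) give $\mathcal H^m(F(K))>0$. ∎

**Lemma 2.5.** *If $R$ is full and $\mathcal H^m(P(R))>0$, then $\kappa(S)\geqslant m$.*

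*Proof.* Let $\Phi$ be a lifting rule with seeds of size at most $k$. For a positive integer $a$, let $P_a$ consist of the points of $P(R)\cap[-a,a]^n$ that have a normal in $[1,a]^n$. These sets cover $P(R)$.

Fix $a$ and let $0<\varepsilon<1$. Given $c\in P_a$, round each entry up to a multiple of $\varepsilon$. The resulting inequality is generated, by (4). Let $J$ be a seed of it with at most $k$ terms, and let $c':=\Phi(J)(R)$. Then $c'\in C(R)$ and $c'\leqslant c+\varepsilon\mathbf 1$. We also have $\nu^\top(c'-c)\geqslant0$ for some $\nu\in[1,a]^n$. Together these give $|c_j'-c_j|\leqslant na\varepsilon$ for all $j$.

As $c$ ranges over $P_a$, only $O(1/\varepsilon)$ rounded terms occur, and hence only $O(\varepsilon^{-k})$ seeds. So $P_a$ is covered by $O(\varepsilon^{-k})$ cubes of side $2na\varepsilon$. If $m>k$, this gives $\mathcal H^m(P_a)=0$ for every $a$, contrary to the hypothesis. ∎

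The last lemma uses a theorem of Anderson and Klee [AK52] (see also [Sch14, Section 2.2]). For a closed convex set in $\mathbb R^n$ with nonempty interior and an integer $1\leqslant m\leqslant n$, the points whose normal cone has dimension greater than $n-m$ form a set of $\mathcal H^m$-measure zero.

**Lemma 2.6.** *If $R$ is full and $\mathcal H^m(P(R))>0$ for an integer $m\geqslant1$, then there is an obstruction $E_1,\dots,E_M$ with $M\geqslant m/q$ and $|E_i|\leqslant q+1$ for all $i$.*

*Proof.* By the Anderson–Klee theorem, some $c\in P(R)$ has a cone of normals $N$ of dimension at most $n-m$. The subspace $L_0:=N^\perp$ has dimension at least $m$. It lies in the tangent cone of $C(R)$ at $c$, which is the closure of the cone of feasible directions.

We first show that $N$ has sparse generators. Let $Z$ be the closure of the set of pairs $(x,t)\in\mathbb R^n_+\times\mathbb R_+$ such that

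$$\mathbf 1^\top x=1,\qquad|\operatorname{supp}x|\leqslant q+1,\qquad Rx\in tS.$$

The set $Z$ is compact because $\operatorname{dist}(0,S)>0$. Moreover,

$$C(R)=\{c':\ x^\top c'\geqslant t\text{ for all }(x,t)\in Z\}. \tag{6}$$

Indeed, for each $s\in S$ the polyhedron $\{x\geqslant0:Rx=s\}$ is nonempty. Its vertices have at most $q$ nonzero entries, and its extreme rays have at most $q+1$. Validity of an inequality on this polyhedron is decided by these vertices and rays.

A large multiple of $\mathbf 1$ satisfies all the constraints in (6) strictly. Hence $N$ is the conical hull of the *tight* vectors, meaning those $x$ with $(x,x^\top c)\in Z$ (see [HUL04, Chapter D]). Since $N$ contains a positive vector, every $j\in[n]$ lies in the support of a tight vector.

We now construct subspaces $L_0\supset L_1\supset\dots\supset L_M=\{0\}$. If $L_{i-1}\neq\{0\}$, choose a tight vector $x^i$ whose support $T_i$ contains a coordinate that does not vanish identically on $L_{i-1}$. Put

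$$L_i:=\{\delta\in L_{i-1}:\ \delta_j=0\text{ for all }j\in T_i\}.$$

Since $x^i$ is orthogonal to $L_0$, one of these equations follows from the others. So the dimension drops by at least $1$ and at most $q$ at each step, and $M\geqslant m/q$.

For $j\in T_i$, choose $\delta^{i,j}\in L_{i-1}$ with $\delta^{i,j}_j=-1$ if this is possible, and put $\delta^{i,j}:=0$ otherwise. For each $i$, the first case occurs at least once. For a large number $\Lambda$, define

$$\beta^i_j:=\Lambda^i\delta^{i,j}_j+\Lambda^{i-1/2}\qquad(j\in T_i).$$

When $\Lambda$ is large enough, the following two statements hold.

* **(a)** $\sum_{j\in T_i}x^i_j\beta^i_j<0$ for every $i$.
* **(b)** For every choice of $j_1\in T_1,\dots,j_M\in T_M$, the vector $\delta:=\sum_l\Lambda^l\delta^{l,j_l}\in L_0$ satisfies $\delta_{j_i}<\beta^i_{j_i}$ for every $i$.

In (a), the coefficient of $\Lambda^i$ is negative. In (b), the summands with $l>i$ vanish on $T_i$, and those with $l<i$ are $O(\Lambda^{i-1})$.

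For $\tau>0$, let $E_i:=\{(r_j,c_j+\tau\beta^i_j):j\in T_i\}$. If a cut-generating function $\rho$ satisfied $E_i$, then by (a) the vector $\rho(R)$ would violate the constraint of (6) given by $x^i$. So $E_i$ is not generated.

Now fix a transversal. The inequalities in (b) are strict, so they also hold for a feasible direction $\delta'$ close to $\delta$. For small $\tau$ we have $c+\tau\delta'\in C(R)$, and then (4) shows that the transversal is generated. There are finitely many transversals, so one $\tau$ works for all of them. ∎

*Proof of Theorem 1.1.* By Lemma 2.2, the rule $\Phi^*$ has seeds of size at most $d(S)$, so $\kappa(S)\leqslant d(S)$. Lemmas 2.4 and 2.5 give $d(S)\leqslant\kappa(S)$. Corollary 2.3 gives $\chi(S)\leqslant d(S)$, and Lemmas 2.4 and 2.6 give $d(S)\leqslant q\,\chi(S)$. ∎

*Proof of Corollary 1.2.* For part 1, apply Lemma 2.2 to $I=\{z_0,\dots,z_m\}$. Every set between $J$ and $I$ has the same image under $\Phi^*$. Hence there are at most $\kappa(S)$ indices $i$ for which $\Phi^*(\{z_l:l\neq i\})$ violates $z_i$. The bound follows by symmetry.

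Now let $\kappa(S)=\infty$. A subfamily of an obstruction is an obstruction. So Lemmas 2.4 and 2.6 give obstructions of every size $M$ with $|E_i|\leqslant q+1$. Choose a transversal by taking one term uniformly and independently from each $E_i$. Recall that every cut-generating function violates a term of each $E_i$.

For part 2, take $M=2m$. Draw each $z_l$ by choosing $i\in[M]$ uniformly and returning the selected term of $E_i$. With probability at least $1/2$, the index used for $z_0$ differs from those used for $z_1,\dots,z_m$. Given such indices and the sample, $z_0$ is uniform in its set $E_i$, so it is violated with probability at least $1/(q+1)$. By averaging, some fixed transversal gives the required distribution.

For part 3, take $M=n$. A given cut-generating function satisfies the random transversal with probability at most $(q/(q+1))^n$. The union of the $E_i$ has at most $(e(q+1)/\alpha)^{\alpha n}$ subsets of size at most $\alpha n$. Choose $\alpha\in(0,1)$ with $(e(q+1)/\alpha)^\alpha<1+1/q$. By the union bound, some transversal has no seed of size at most $\alpha n$. ∎

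## 3 Constructing the Semialgebraic Family

The rule $\Phi^*$ is defined by an integral and need not be semialgebraic. To obtain a formula, we approximate the minimal functions by ordinary lifting functions of inequalities of bounded size. We start with a test for minimality.

**Lemma 3.1.** *A function $\rho\in\mathcal G$ is minimal if and only if, for every unit vector $u$ and every $\gamma<\rho(u)$, there are $s\in S$ and $t\geqslant0$ with $t\gamma+\rho(s-tu)<1$.*

*Proof.* Suppose the condition fails for $u$ and $\gamma$, and let $\rho'(r):=\inf_{t\geqslant0}\{t\gamma+\rho(r-tu)\}$. Then $\rho'\geqslant1$ on $S$. For $s\in S$ we have $\rho'(s)-\rho(s-r)\leqslant\rho'(r)\leqslant\rho(r)$, so $\rho'$ is finite. It is sublinear and $\rho'(u)\leqslant\gamma$. Hence $\rho$ is not minimal.

Conversely, suppose $\rho'\in\mathcal G$, $\rho'\leqslant\rho$, and $\gamma:=\rho'(u)<\rho(u)$. Then $t\gamma+\rho(s-tu)\geqslant\rho'(s)\geqslant1$ for all $s\in S$ and $t\geqslant0$. ∎

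For a full $R$ and $c\in C(R)$, the *lifting function* $\varphi_{R,c}(u)$ is the least $\gamma$ such that $c^\top x+\gamma x_0\geqslant1$ is valid for $X([R,u],S)$. By (2),

$$\varphi_{R,c}(u)=\min\{\rho'(u):\ \rho'\in\mathcal G,\ \rho'(R)\leqslant c\}. \tag{7}$$

By (3), the minimum is taken over a compact set, so $\varphi_{R,c}$ is finite and continuous.

**Proposition 3.2.** *Suppose $\chi(S)<\infty$. For every $\rho\in\mathcal M$ and $\eta>0$, there is a full $R$ with at most $2q+2\chi(S)$ columns such that $\rho-\eta\leqslant\varphi_{R,\rho(R)}\leqslant\rho$ on the unit sphere.*

*Proof.* The upper bound holds for every full $R$ by (7).

We first show that for each $\varepsilon>0$ there is $\mu(\varepsilon)>0$ such that every unit vector $u$ has a *partner*: a unit vector $v$ for which

$$\{(u,\rho(u)-\varepsilon),\ (v,\rho(v)+\mu(\varepsilon))\} \tag{8}$$

is not generated. For fixed $u$, Lemma 3.1 gives $s\in S$, $t\geqslant0$, and $\mu>0$ with

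$$t(\rho(u)-\varepsilon)+\rho(s-tu)+\mu|s-tu|<1.$$

This inequality persists in a neighborhood of $u$, so by compactness one $\mu$ serves the whole sphere. Choose a unit vector $v$ with $s-tu=|s-tu|v$. A sublinear function satisfying (8) is less than $1$ at $s$, so $v$ is a partner.

Let $R_0$ have the columns $\pm e_1,\dots,\pm e_q$. By (3), there is $D>0$ such that $\|\rho'-\rho\|\leqslant D$ whenever $\rho'\in\mathcal G$ and $\rho'(R_0)\leqslant\rho(R_0)$. Put $M:=\chi(S)+1$. Choose positive numbers $\lambda_M,\lambda_{M-1},\dots,\lambda_1$ in this order, with sum at most $1$, so that

$$D\sum_{l<i}\lambda_l\leqslant\min\{\varepsilon_i,\mu(\varepsilon_i)\}\quad\text{for all }i,\qquad\text{where }\varepsilon_i:=\lambda_i\eta/2. \tag{9}$$

Suppose the proposition fails. For $i=1,\dots,M$ we then construct the following objects. The matrix $R_{i-1}$ has at most $2q+2\chi(S)$ columns, so (7) gives $\rho_i\in\mathcal G$ and a unit vector $u_i$ with

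$$\rho_i(R_{i-1})\leqslant\rho(R_{i-1}),\qquad\rho_i(u_i)<\rho(u_i)-\eta.$$

Let $v_i$ be a partner of $u_i$ for $\varepsilon_i$, let $E_i$ be the resulting pair (8), and put $R_i:=[R_{i-1},u_i,v_i]$.

Consider a transversal of $E_1,\dots,E_M$, and let $A$ be the set of indices at which it takes the first term. The function

$$\rho_A:=\rho+\sum_{l\in A}\lambda_l(\rho_l-\rho)$$

belongs to $\mathcal G$ by convexity. At $u_i$ and $v_i$, the summands with $l>i$ are nonpositive, and the total of those with $l<i$ is bounded by (9). Thus $\rho_A(u_i)\leqslant\rho(u_i)-2\varepsilon_i+\varepsilon_i$ for $i\in A$, and $\rho_A(v_i)\leqslant\rho(v_i)+\mu(\varepsilon_i)$ for $i\notin A$. So every transversal is generated, and we have an obstruction of size $\chi(S)+1$. This is a contradiction. ∎

We use quantifier elimination, cell decomposition, semialgebraic choice of representatives, and Hardt's triviality theorem (see [vdD98]). We also need the following theorem [Brö92, LS04]: for a bounded semialgebraic family of nonempty compact sets, the Hausdorff limits of its members again form a semialgebraic family.

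*Proof of Theorem 1.3.* For part 1, let $\{\rho_\theta\}$ be such a family with $k$ parameters, and let $R$ be full. For $c\in P(R)$ there is $\theta$ with $\rho_\theta(R)\leqslant c$. Since $c$ has a positive normal, equality holds. So $P(R)$ lies in a semialgebraic or locally Lipschitz image of a subset of $\mathbb R^k$, and $\mathcal H^{k+1}(P(R))=0$. Lemma 2.4 and Theorem 1.1 give $\kappa(S)=d(S)\leqslant k$.

For part 2, $\mathcal M$ is sufficient by Lemma 2.1, and $\chi(S)<\infty$ by Theorem 1.1. Consider the graphs over the unit sphere of the functions $\varphi_{R,c}$, where $R$ is full with at most $2q+2\chi(S)$ columns and $c\in C(R)$. By quantifier elimination, they form a semialgebraic family of compact sets. We make the family bounded by applying $t\mapsto t/(1+|t|)$ to the parameters and to the function values.

By Proposition 3.2, the Hausdorff limits of this family include the transformed graph of every member of $\mathcal M$. These limits form a semialgebraic family. Being the transformed graph of a sublinear function that is at least $1$ on $S$ is a first-order condition. By Lemma 3.1, so is minimality. We keep the parameters that meet these conditions and choose one representative for each function. This gives a semialgebraic family $\{\rho_\theta:\theta\in\Theta\}$ that lists each member of $\mathcal M$ exactly once.

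It remains to count parameters. By Hardt's theorem, the family of graphs is topologically trivial over some cell of $\Theta$ of dimension $\dim\Theta$. Since the graphs are compact, $\theta\mapsto\rho_\theta$ is continuous on that cell. Hence $\mathcal M$ contains a cube of dimension $\dim\Theta$, and $\dim\Theta\leqslant d(S)=\kappa(S)$.

If $\kappa(S)\geqslant1$, we map the finitely many cells of $\Theta$ by semialgebraic injections onto disjoint subsets of $\mathbb R^{\kappa(S)}$. If $\kappa(S)=0$, then $\Phi^*(\emptyset)$ satisfies every generated inequality and is the only member of $\mathcal M$. ∎

## 4 Computing the Seed Number

Theorem 1.1 gives two ways to find $\kappa(S)$. When the minimal functions are known, one can count dimensions.

**Proposition 4.1.** *If $S=\mathbb Z^q-f$ with $f\notin\mathbb Z^q$, then $\kappa(S)=(q-1)2^q$.*

*Proof.* By [Lov89, BCCZ10], the minimal functions are exactly the functions $\max_iy_i^\top r$ for which the inequalities $y_i^\top r\leqslant1$ are the facets of a polyhedron that has no point of $S$ in its interior and a point of $S$ in the relative interior of each facet. There are at most $2^q$ facets. Each $y_i$ lies in one of the countably many hyperplanes $\{y:y^\top s=1\}$, $s\in S$. So $\mathcal M$ is covered by countably many Lipschitz images of $\mathbb R^{(q-1)2^q}$, and (D2) gives $d(S)\leqslant(q-1)2^q$.

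For the lower bound, a unimodular change of coordinates and an integer translation allow us to assume $f\in(0,1)^q$. For each $v\in\{0,1\}^q$, choose $y_v$ with the same strict sign pattern as $v-f$ and with $y_v^\top(v-f)=1$. These choices form a nonempty open subset of an affine space of dimension $(q-1)2^q$.

If $z\in\mathbb Z^q$ and $v$ is the nearest point of $\{0,1\}^q$, then $y_v^\top(z-f)\geqslant1$. Also, $y_v^\top(v'-f)<1$ for every other $v'\in\{0,1\}^q$. Hence $\max_vy_v^\top r$ is minimal, and its gradient at $v-f$ is $y_v$. The parametrization is therefore continuous and injective, and (D1) gives the lower bound. ∎

The values $0$ and $4$ for $q=1$ and $q=2$ correspond to the single function of the one-row model and to the quadrilaterals of the two-row model.

We say that $S$ has *Helly number at most $h$* if every finite family of convex sets with no common point in $S$ contains at most $h$ sets with no common point in $S$. The next argument is close to the facet bound of [Ave13].

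**Proposition 4.2.** *If $S$ has Helly number at most $h$, then $\kappa(S)\leqslant qh$.*

*Proof.* Let $\rho\in\mathcal M$ be the support function of the compact set $G$, and let $\varepsilon>0$. Finitely many of the half-spaces $\{r:y^\top r>1-\varepsilon\}$, $y\in G$, cover the part of $S$ in the ball of radius $1/\varepsilon$. Applying the Helly property to their complements and the ball shows that $h$ of them suffice. Letting $\varepsilon\to0$ gives $y_1,\dots,y_h\in G$ with $\max_iy_i^\top s\geqslant1$ on $S$. By minimality, $\rho(r)=\max_iy_i^\top r$. So $\mathcal M$ lies in a Lipschitz image of $\mathbb R^{qh}$, and (D2) applies. ∎

This covers translates of $K\cap(\mathbb Z^p\times\mathbb R^{q-p})$ for closed convex $K$, where one can take $h=(q-p+1)2^p$ [AW12].

When the minimal functions are not known, one can bound obstructions instead. Define

$$g(r):=\sup\{1/\lambda:\ \lambda>0,\ \lambda r\in S\},\qquad T:=\{(r,\gamma):\ \gamma<g(r)\},$$

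with $\sup\emptyset=-\infty$. An inequality $E$ is invalid exactly when $\operatorname{conv}E$ meets the cone $T$.

**Lemma 4.3.** *Let $T_1,\dots,T_p$ be convex subsets of $T$. Suppose that $\operatorname{conv}E$ meets one of them whenever $E$ is invalid and $E\cap T=\emptyset$. Then $\chi(S)\leqslant p(q+1)$.*

*Proof.* Let $E_1,\dots,E_M$ be an obstruction. Add the terms $(\pm e_l,\Gamma)$, $l\in[q]$, to each $E_i$. For large $\Gamma$ all transversals are still generated, and by (2) each $E_i$ is now invalid. Every term belongs to a generated transversal, so $E_i\cap T=\emptyset$.

If $M>p(q+1)$, we may assume that there are points $a_i\in T_1\cap\operatorname{conv}E_i$ for $i\in[q+2]$. The colorful Carathéodory theorem [Bár82] says that if $q+2$ sets in $\mathbb R^{q+1}$ each have $0$ in their convex hull, then so does some transversal. Applied to the sets $E_i-a_i$, it gives $z_i\in E_i$ and convex weights $\lambda_i$ with $\sum_i\lambda_iz_i=\sum_i\lambda_ia_i\in T_1$. Any transversal containing these $z_i$ is invalid, a contradiction. ∎

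**Proposition 4.4.** *If $q=2$ and $S$ is semialgebraic, then $\kappa(S)<\infty$.*

*Proof.* The function $g$ is semialgebraic and positively homogeneous. Where it is finite, $0<g(r)\leqslant|r|/\operatorname{dist}(0,S)$ and $r/g(r)\in S$. A semialgebraic function of one variable is piecewise convex or concave. Hence $\mathbb R^2\setminus\{0\}$ splits into finitely many rays and open sectors of angle less than $\pi$, on each of which $g$ is identically $-\infty$, finite and concave, or finite and convex.

For each ray or concave sector $K$ on which $g$ is finite, take the convex set $T\cap(K\times\mathbb R)$. For each convex sector $K$, take $K\times(-\infty,0)$. We verify the hypothesis of Lemma 4.3 for these sets.

Let $E\cap T=\emptyset$ and $z\in T\cap\operatorname{conv}E$. We may assume that $z$ lies over a convex sector $K$. Extend $g|_K$ to a continuous convex function $\bar g$ on $\operatorname{cl}K$. On the polytope $\operatorname{conv}E\cap(\operatorname{cl}K\times\mathbb R)$, the function $\bar g(r)-\gamma$ attains a positive maximum at a vertex $z'=(r',\gamma')$. If $r'$ were in $K$, then $z'$ would be in $E\cap T$. So $r'$ is on the boundary of $K$.

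If $\gamma'<0$, the segment from $z'$ to $z$ meets $K\times(-\infty,0)$. Otherwise $\bar g(r')>\gamma'\geqslant0$. Since $S$ is closed, $r'/\bar g(r')\in S$, so $z'$ is a point of $T$ over one of the rays. In both cases the hypothesis holds, and Theorem 1.1 completes the proof. ∎

Finally, let $S$ be given by one quadratic inequality. Since $0\notin S$, scaling and completing the square put it in the form

$$S=\{r\in\mathbb R^q:\ (1+b^\top r)^2\leqslant r^\top Br\} \tag{10}$$

with $B$ symmetric. Then $g(r)=\sqrt{r^\top Br}-b^\top r$ when this expression is real and positive, and $g(r)=-\infty$ otherwise.

**Proposition 4.5.** *A nonempty set (10) has a finite seed number if and only if one of the following holds:*

1. *$B$ has at most one positive eigenvalue;*
2. *$B$ is positive semidefinite and the cone $K:=\{r:\sqrt{r^\top Br}\leqslant b^\top r\}$ is polyhedral.*

*Proof.* By Theorem 1.1, it is enough to decide whether $\chi(S)$ is finite. When $B\succeq0$, we write $B=A^\top A$ and put $\hat g(r):=|Ar|-b^\top r$. This function is sublinear and $K=\{\hat g\leqslant0\}$.

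*Case 1: $B$ has at most one positive eigenvalue.* Then $S$ is a union of at most two convex sets, and so is $T$. Lemma 4.3 applies.

*Case 2: $B\succeq0$ and $K=\{r:a_l^\top r\leqslant0,\ l\in[p]\}$.* Let $T_l:=\{(r,\gamma):a_l^\top r>0,\ \gamma\leqslant0\}\subset T$. Suppose $E\cap T=\emptyset$ and $\operatorname{conv}E$ misses every $T_l$. We show that $E$ is valid, so that Lemma 4.3 applies.

Let $(r,\gamma)\in\operatorname{cone}E$. If $\gamma\leqslant0$, then $r\in K$ and $(r,\gamma)\notin T$. If $\gamma>0$, we decompose as in [CWY15, Section 3]: $(r,\gamma)=(r',\gamma)+(r'',0)$, where both summands lie in $\operatorname{cone}E$ and the first uses only terms with positive coefficients. The function $\hat g$ satisfies those terms, and $r''\in K$. Hence $\hat g(r)\leqslant\gamma$, and again $(r,\gamma)\notin T$.

*Case 3: $B\succeq0$ and $K$ is not polyhedral.* For unit vectors $u$, let $\ell_u(r):=u^\top Ar-b^\top r$, so that $\hat g=\max_u\ell_u$.

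If $\hat g\geqslant0$ everywhere, then $b=A^\top u_0$ with $|u_0|\leqslant1$. The cone $K$ would then be the preimage under $A$ of a point or a ray, which is polyhedral. So there is $p$ with $\hat g(p)<0$.

Let $U:=\{Aa/|Aa|:\hat g(a)=0,\ Aa\neq0\}$. For $r\notin K$, the open segment from $p$ to $r$ contains a zero $a$ of $\hat g$. If $Aa\neq0$, then $\ell_u(r)>0$ for the corresponding $u\in U$. If $Aa=0$, then $b^\top r<0$. Thus $K$ is defined by $b^\top r\geqslant0$ and the inequalities $\ell_u(r)\leqslant0$, $u\in U$. It follows that $U$ is infinite.

Given $M$, take zeros $a_1,\dots,a_M$ of $\hat g$ with distinct directions $u_i=Aa_i/|Aa_i|$. Choose disjoint open neighborhoods $U_i$ of the $u_i$, and put $\sigma_i:=-\ell_{u_i}(p)>0$. For small $\varepsilon>0$, let

$$E_i:=\{(a_i-2\varepsilon p,\ 3\varepsilon\sigma_i),\ (a_i+\varepsilon p,\ -3\varepsilon\sigma_i)\}.$$

The sum of these two terms lies in $T$, because $\hat g(2a_i-\varepsilon p)\geqslant\varepsilon\sigma_i>0$. So $E_i$ is invalid.

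Given a transversal, put $\theta:=4$ on $U_i$ whenever it takes the second term of $E_i$, and $\theta:=1$ elsewhere. The sublinear function $\rho:=\sup_u\theta(u)\ell_u$ is at least $\hat g\geqslant1$ on $S$, so $\rho\in\mathcal G$. Near $a_i$, the functions $\theta(u)\ell_u$ with $u\notin U_i$ are bounded above by a negative constant. Those with $u\in U_i$ are at most $\theta(u_i)\hat g$. Since $\hat g(a_i+tp)=-t\sigma_i+o(t)$, the function $\rho$ satisfies the transversal when $\varepsilon$ is small. Hence $\chi(S)=\infty$.

*Case 4: $B$ has at least two positive eigenvalues and a negative one.* Choose coordinates in which $r^\top Br=|y|^2-|x|^2$, where $y$ and $x$ are subvectors of $r$. For a unit vector $u$ and $\tau\in\mathbb R$, let $p(u,\tau)$ be the point with $y=u\cosh\tau$, $x_1=\sinh\tau$, and all other coordinates zero. For any bounded function $\tau(\cdot)$, put

$$\rho_\tau(r):=\sup_u\ p(u,\tau(u))^\top Br-b^\top r.$$

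When $|y|\geqslant|x|$, we have $|y|\cosh\tau-x_1\sinh\tau\geqslant\sqrt{|y|^2-|x|^2}$. Hence $\rho_\tau\geqslant g\geqslant1$ on $S$, and $\rho_\tau\in\mathcal G$.

Given $M\geqslant2$, choose distinct $u_1,\dots,u_M$ with $b^\top p(u_i,0)\leqslant0$, and let $4\tau_0$ be their least pairwise distance. Let $E_i$ consist of the two terms $(p,1-b^\top p)$ with $p=p(u_i,\pm\tau_0)$. Their midpoint lies in $T$ because $\cosh\tau_0>1$, so $E_i$ is invalid.

Given a transversal, use its signs to define $\tau(u):=\sum_i\pm\max\{0,\tau_0-|u-u_i|/2\}$. This function is $\frac12$-Lipschitz. Since $\cosh t\leqslant1+t^2$ for $|t|\leqslant1$,

$$p(u,\tau(u))^\top B\,p(u_i,\tau(u_i))\leqslant\cosh(\tau(u)-\tau(u_i))-\tfrac12|u-u_i|^2\leqslant1.$$

So $\rho_\tau$ satisfies the transversal, and $\chi(S)=\infty$. ∎

Case 4 is consistent with the descriptions of maximal quadratic-free sets by non-expansive maps [MPS25, MPS26]. Case 3 has a different cause. For $S=\{(y,t)\in\mathbb R^2\times\mathbb R:|y|\geqslant|1+t|\}$, the only maximal $S$-free convex neighborhood of the origin is $\{|y|\leqslant1+t\}$. Yet by Theorem 1.3, no semialgebraic or Lipschitz family with finitely many parameters is sufficient. The obstruction uses negative coefficients, the case that [CWY15] added to the earlier sufficiency theorems.
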